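# PRESBURGER ARITHMETIC WITH 2-VARIABLE INEQUALITIES AND THE TWO FRAGMENTS ABOVE IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of first-order sentences over the integers in which every linear inequality has at most two variables. Deciding them is $\Sigma_k^{\rm P}$-complete for $\Sigma_k$-sentences, and complete for alternating exponential time with polynomially many alternations in general. We also determine what lies beyond this class. Over the ordered natural numbers, every Presburger relation that such formulas cannot define is interdefinable either with addition or with addition of numbers within a factor two of each other. It follows that for every finite set $\Gamma$ of Presburger relations, the theory of $(\mathbb N;<,\Gamma)$ is PSPACE-complete, complete for the exponential class above, or polynomial-time equivalent to all of Presburger arithmetic.

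## 1. Introduction

We study linear constraints with two variables over the integers, in the presence of *quantifiers and Boolean connectives*. An input is a sentence built from

- inequalities $ax+by\le c$, where $x,y$ are variables and $a,b,c$ are integers in binary,
- linear congruences with constant moduli,
- the connectives $\wedge,\vee,\neg$, and
- quantifiers ranging over $\mathbb Z$.

The question is whether the sentence is true. The total number of variables is not restricted.

Bodirsky, Nordh, and von Oertzen [3] solved integer programs with 2-variable equations and 1-variable inequalities in quadratic time, and observed that either kind of constraint causes NP-hardness when given one more variable. Feasibility of 2-variable inequalities is NP-complete [14], with some tractable subclasses [20]. So existential sentences show no difference between two and three variables per inequality. We prove that a large difference appears as soon as quantifiers alternate, and that it accounts for all Presburger relations, in the following sense.

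- *Complexity.* With two variables per inequality, $\Sigma_k$-sentences are $\Sigma_k^{\rm P}$-complete. Arbitrary sentences are complete for AEXP(poly), that is, exponential time with polynomially many alternations (Theorem 11). With three variables one obtains all of Presburger arithmetic. There, $\Sigma_{k+1}$-sentences are complete for the level $\Sigma_k^{\rm EXP}$ of the weak exponential hierarchy [10], and the full theory needs doubly exponential alternating time [2].
- *Definability.* Up to interdefinability, exactly two structures between $(\mathbb N;<)$ and $(\mathbb N;+)$ are not definable by 2-variable formulas. One is $(\mathbb N;+)$. The other is $(\mathbb N;<,\oplus)$, where $\oplus$ is *balanced addition*: $x\oplus y=x+y$, defined only if $x\le 2y$ and $y\le 2x$. Among the remaining structures, those that define all congruences correspond bijectively to the subgroups of the multiplicative group $\mathbb Q_{>0}$ (Theorem 12).
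- *Trichotomy.* For every finite set $\Gamma$ of Presburger relations, the theory of $(\mathbb N;<,\Gamma)$ is PSPACE-complete, AEXP(poly)-complete, or polynomial-time equivalent to Presburger arithmetic. The case can be computed from $\Gamma$ (Theorem 13).

Presburger sentences were known to fall into the polynomial hierarchy when the *total* number of variables is fixed [9], and quantified difference constraints are PSPACE-complete [7, 13]. The AEXP(poly) lower bound in Theorem 11 is essentially the known one for two successor functions [7, 21]. The relations definable from order and congruences, which form the lowest class of our trichotomy, were studied by Choffrut [4] and Milchior [15]. Conant [5] showed that nothing lies strictly between $(\mathbb Z;+)$ and $(\mathbb Z;+,<)$. He keeps addition and varies the rest, whereas we keep the order.

Our upper bounds eliminate a whole quantifier block by substituting points near basic solutions, as in [11]. We combine this with the fact, used in [1, 3], that a connected system of 2-variable equations has at most one free parameter. The determinants of cycles then never enter the moduli. In the classification we detect local periodicity by first-order formulas, an idea of Muchnik [16]. The alternative between binary relations and a local addition has a counterpart for o-minimal structures [17].

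Our classification concerns $\mathbb N$ and uses the order throughout. We leave open what happens when the order is replaced by the successor function.

## 2. Preliminaries

We write $N$ for the length of the input and $\|\cdot\|$ for the maximum norm. Reductions are polynomial-time many-one reductions. A *$\Sigma_k$-sentence* is a prenex sentence with $k$ quantifier blocks, the first of which is existential.

Atoms are inequalities $\ell\le c$ and congruences $\ell\equiv c\pmod m$, where $\ell$ is an integer linear form. An equation stands for two inequalities. A *2-variable formula* is one in which each inequality has at most two variables. A relation is *Presburger* if it is defined by a formula with unrestricted atoms. We identify partial functions with their graphs and use the following standard facts [8, 18].

- Every Presburger relation is a Boolean combination of inequalities and of congruences modulo a single number, which we call a *modulus* of the relation.
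- Every Presburger subset of $\mathbb N^n$ is a finite union of *linear sets* $b+\mathbb Np_1+\dots+\mathbb Np_s$. The vectors $p_i\in\mathbb N^n$ are the *periods*.
- The domain of a Presburger function splits into finitely many Presburger sets on each of which the function is affine.

We also use the proximity theorem of Cook, Gerards, Schrijver, and Tardos [6] with objective function zero. It says that if the integer matrix $A$ has $n$ columns and subdeterminants of absolute value at most $\Delta$, and $Az\le b$ has an integer solution, then every real solution lies within distance $n\Delta$ of an integer solution.

Let $\varphi(\bar x,\bar y)$ be quantifier-free, with $\bar y=(y_1,\dots,y_n)$. Its *critical equations* are the equations $y_j=0$, and the equations $\ell=c$ and $\ell=c+1$ for each inequality $\ell\le c$ of $\varphi$.

**Lemma 1.** *Suppose that all moduli in $\varphi$ divide $D$, and that $\Delta\ge1$ bounds the subdeterminants of the matrix of $\bar y$-coefficients of its inequalities. Let $\bar u$ be an integer tuple. If $\varphi(\bar u,\bar y)$ has an integer solution, then it has one within distance $nD\Delta$ of a point that is, for $\bar x=\bar u$, the unique solution of $n$ critical equations.*

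*Proof.* Fix $\bar x=\bar u$ and a solution $\bar v$. For each inequality $\ell\le c$ of $\varphi$, take whichever of $\ell\le c$ and $\ell\ge c+1$ holds at $\bar v$. For each $j$, take one of $y_j\ge0$ and $y_j\le0$ that holds at $\bar v$. These constraints define a nonempty polyhedron containing no line, so it has a vertex. Every point of the polyhedron in $\bar v+D\mathbb Z^n$ satisfies $\varphi$. Apply the proximity theorem to the vertex in the coordinates $\bar z=(\bar y-\bar v)/D$. □

## 3. Elimination of a quantifier block

Call a quantifier-free 2-variable formula *$D$-bounded* if its moduli and the nonzero coefficients of its inequalities divide $D$, and the right-hand sides of its inequalities have absolute value at most $D$. Its *slopes* are the numbers $|a/b|$ and $|b/a|$ for its inequalities $ax+by\le c$ with distinct variables $x,y$ and $ab\ne0$.

**Proposition 2.** *Let $D\ge2$ and let $\varphi(\bar x,y_1,\dots,y_n)$ be $D$-bounded. Then $\exists\bar y\,\varphi$ is equivalent to a $D^{10n}$-bounded formula whose slopes are products of slopes of $\varphi$. If $\varphi(\bar u,\bar y)$ has an integer solution, it has one of norm at most $D^{10n}\max(1,\|\bar u\|)$.*

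*Proof.* The absolute values of the coefficients of an inequality sum to at most $2D$, so Lemma 1 applies with $\Delta=(2D)^n$. Consider the $n$ critical equations that it provides, and their solution $\bar w$. Form the multigraph on $y_1,\dots,y_n$ with an edge for each of these equations that contains two of the $y_j$.

The system is nonsingular, so a component with $s$ vertices has exactly $s$ equations. A spanning tree uses $s-1$ of them, and these contain no $x_i$. Hence at most one $x_i$ occurs in the component. If one does, we propagate its contribution along the tree. Thus
$$w_j=\rho_ju_{i(j)}+r'_j,$$
where $\rho_j$ is zero or, up to sign, a product of at most $n$ slopes. The vector $\bar r'$ solves the system for $\bar x=0$, so $|r'_j|\le n(D+1)\Delta$ by Cramer's rule.

The integer solution from Lemma 1 therefore has the form $y_j=\rho_ju_{i(j)}+r_j$ with
$$|r_j|\le n(2D+1)(2D)^n\le D^{6n}.$$
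Since $|\rho_j|\le D^n$, this proves the bound on the norm.

The numerator and denominator of a nonzero $\rho_j$ divide $D^n$. As $y_j$ and $u_{i(j)}$ are integers, $D^nr_j$ is an integer, whatever the denominator of $r'_j$ may be. So it suffices to try the finitely many substitutions
$$y_j=(A_jx_{i(j)}+B_j)/D^n,$$
where $A_j=D^n\rho_j$ is zero or divides $D^{2n}$, and $B_j$ is an integer with $|B_j|\le D^{7n}$. For each of them, substitute into $\varphi$, multiply the atoms by $D^n$, and add the congruences $A_jx_{i(j)}+B_j\equiv0\pmod{D^n}$. The disjunction of the resulting formulas is equivalent to $\exists\bar y\,\varphi$.

All new moduli divide $D^{n+1}$, and the new right-hand sides of inequalities have absolute value at most $3D^{7n+1}\le D^{10n}$. An inequality that still has two distinct variables has coefficients dividing $D^{2n+1}$, and its slopes are products of old slopes. An inequality with one variable may have a coefficient that is a sum of two such numbers. We divide by its absolute value and round, which gives $\pm x_i\le c$ without increasing $|c|$. □

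A *fragment* is a family of Presburger relations over $\mathbb N$ that contains $<$ and is closed under first-order definitions. Every fragment contains all finite relations and the maps $x\mapsto x+c$. Let $\mathcal P$ be the fragment of all Presburger relations, and let $\mathcal B$ be the least fragment containing $\oplus$.

For a subgroup $G$ of $\mathbb Q_{>0}$, let $\mathcal T_G$ consist of the relations over $\mathbb N$ defined by quantifier-free 2-variable formulas with slopes in $G$. We write $\mathcal T$ when $G=\mathbb Q_{>0}$ and $\mathcal T_1$ when $G=\{1\}$.

**Corollary 3.** *Each $\mathcal T_G$ is a fragment. If it contains a total function $f(x)=\rho x+O(1)$ with $\rho>0$, then $\rho\in G$. Moreover, $\oplus\notin\mathcal T$.*

*Proof.* Proposition 2 gives closure under projection. If a $D$-bounded formula defines $f$ and $\rho$ is not among its slopes, then $(x,f(x))$ and $(x,f(x)+D)$ satisfy the same atoms for large $x$, a contradiction.

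If a $D$-bounded formula defines $\oplus$, choose a rational $\theta\in(1,2)$ such that no quotient of two of $1,\theta,1+\theta$ is a slope. For large $t$ with $\theta t\in\mathbb N$, adding $D$ to the last entry of $(t,\theta t,t+\theta t)$ changes no atom. This is again a contradiction. □

## 4. Reduction to flat relations

The *dimension* of a nonempty set $X\subseteq\mathbb N^n$ is the least $d$ such that finitely many $d$-dimensional affine subspaces of $\mathbb Q^n$ cover $X$. The empty set has dimension $-1$. A Presburger relation $X$ is *flat with direction $L$* if finitely many translates of the linear subspace $L$ cover $X$ and $\dim X=\dim L$. In that case $X$ contains a linear set whose periods span $L$.

Fix a modulus $m$ of a Presburger relation $X$, viewed as a subset of $\mathbb Z^n$. For a subspace $L$ and $K\ge1$, put
$$X[L,K]=\{x\in X: x+v\in X\text{ for all }v\in L\cap m\mathbb Z^n\text{ with }\|v\|\le K\}.$$
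This set belongs to every fragment that contains $X$.

**Lemma 4.** *For each translate $F$ of $L$, the set $(X\cap F)\setminus X[L,K]$ has dimension less than $\dim L$. Every relation in a fragment $\mathcal S$ is a finite union of flat relations in $\mathcal S$.*

*Proof.* If $x\in X\setminus X[L,K]$, then a shift by one of the vectors $v$ changes the truth value of an inequality $\ell\le c$ in the definition of $X$. So $\ell$ does not vanish on $L$, and $\ell(x)$ lies in a finite set independent of $x$. This proves the first claim.

For the second claim we use induction on $d=\dim X$; the case $d\le0$ is clear. Cover $X$ by $d$-dimensional affine subspaces $F_1,\dots,F_s$ with directions $L_1,\dots,L_s$. If $x\in X[L_i,K]$, then $X$ contains $\Omega(K^d)$ points of $x+L_i$ within distance $K$ of $x$. Each $F_j\ne x+L_i$ contains at most $(2K+1)^{d-1}$ of them. For large $K$ it follows that $x+L_i$ is one of the $F_j$.

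Thus each $X[L_i,K]$ is flat or has dimension less than $d$. By the first claim, the rest of $X$ has dimension less than $d$ too. All these sets lie in $\mathcal S$, so the induction hypothesis applies. □

We say that an integer form $a_1x_1+\dots+a_rx_r$ with all $a_i\ne0$ *occurs* in $\mathcal S$ if $\mathcal S$ contains a flat subset of $\mathbb N^r$ whose direction is the kernel of the form.

Such forms arise from functions. Let $X\in\mathcal S$ be a partial function that is flat with direction $L$. By Lemma 4, $X[L,m]$ is nonempty, so $L$ does not contain the last unit vector. Hence some form vanishing on $L$ involves the last coordinate. Choose one with minimal support $J$, and call it a *circuit* of $X$. By minimality, every form that is supported in $J$ and vanishes on $L$ is a multiple of it. So the projection of $L$ to the coordinates in $J$ is its kernel. The corresponding projection of $X$ is flat with that direction, and therefore the circuit occurs in $\mathcal S$.

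**Lemma 5.** *Let $\mathcal S,\mathcal S'$ be fragments, where $\mathcal S'$ contains all congruences. If every partial function in $\mathcal S$ is covered by finitely many partial functions in $\mathcal S\cap\mathcal S'$, then $\mathcal S\subseteq\mathcal S'$.*

*Proof.* Assume inductively that the $n$-ary relations of $\mathcal S$ lie in $\mathcal S'$; this is trivial for $n=0$. Let $f\in\mathcal S$ be a partial function of $n$ arguments, covered by $g_1,\dots,g_t\in\mathcal S\cap\mathcal S'$. The sets $\{\bar x:f(\bar x)=g_j(\bar x)\}$ are $n$-ary relations of $\mathcal S$. They lie in $\mathcal S'$, and hence so does $f$.

Now let $R(\bar x,y)$ be an $(n+1)$-ary relation of $\mathcal S$, defined by $s$ inequalities and by congruences modulo $m$. Call $y$ a *start* for $\bar x$ if $y<m$, or if $R(\bar x,y)$ and $R(\bar x,y-m)$ have different truth values. There are at most $(s+1)m$ starts. The partial function $f_j$ giving the $j$-th start and the relation $R(\bar x,f_j(\bar x))$ lie in $\mathcal S$, and therefore in $\mathcal S'$.

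Finally, $R(\bar x,y)$ holds exactly when $R(\bar x,f_j(\bar x))$ holds for the largest start $f_j(\bar x)\le y$ that is congruent to $y$ modulo $m$. This defines $R$ in $\mathcal S'$. □

**Proposition 6.** *Suppose that no form with three or more variables occurs in the fragment $\mathcal S$. Let $G$ be generated by the ratios $|a_1/a_2|$ of the forms $a_1x_1+a_2x_2$ that occur. Then $\mathcal S\subseteq\mathcal T_G$, and for each $\rho\in G$ there is a nondecreasing total function $\rho x+O(1)$ in $\mathcal S$. If $\mathcal S$ contains all congruences, then $\mathcal S=\mathcal T_G$.*

*Proof.* By Lemmas 4 and 5, for the inclusion it suffices to cover a flat partial function $X(\bar x,y)$ in $\mathcal S$. A circuit of $X$ involves $y$ and at most one other variable. If there is no other variable, finitely many constant functions cover $X$.

Otherwise, the projection $Y\in\mathcal S$ of $X$ to the two variables $(x_i,y)$ lies on finitely many lines with a common slope in $G$. On each line it is given by an ultimately periodic condition on $x_i$, so $Y\in\mathcal T_G$. Finitely many of the functions "the $j$-th smallest $y$ with $Y(x_i,y)$" cover $X$, and they lie in $\mathcal S\cap\mathcal T_G$.

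If $\rho$ is a generator of $G$ or the inverse of one, then $\mathcal S$ contains an infinite set $Y\subseteq\mathbb N^2$ on finitely many lines of slope $\rho$. Its first projection has bounded gaps. Hence
$$f(x)=\min\{y:\exists x'\ge x\ \,Y(x',y)\}$$
is nondecreasing and equals $\rho x+O(1)$. Composition gives such a function for each $\rho\in G$.

Two Presburger functions of the form $\rho x+O(1)$ differ by an ultimately periodic function. So if $\mathcal S$ contains all congruences, it contains all these functions for $\rho\in G$. It then contains all inequalities with slopes in $G$ and coefficients of opposite signs. Those with coefficients of equal signs define finite or cofinite sets. □

## 5. Expression for addition in terms of a flat relation

In this section we show that a form with three or more variables leaves only two possibilities for the fragment. Let
$$E=\{(x,x',u,u')\in\mathbb N^4:x'-x=u'-u\}.$$

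**Proposition 7.** *If a form with $r\ge3$ variables occurs in the fragment $\mathcal S$, then $\mathcal S$ contains $\oplus$, all of $\mathcal T$, and every relation of the form*
$$\sum_i c_ix_i=c\ \wedge\ \bigwedge_{i,j}x_i\le Kx_j.\tag{1}$$

*Proof.* Let $Y\in\mathcal S$ be flat with direction $\sum_{i=1}^r a_ix_i=0$, where all $a_i\ne0$.

*Step 1: a function that is almost linear on large boxes.* Let $Y'$ be the projection of $Y$ to the first $r-1$ coordinates, and let $m$ be a modulus of $Y'$. Let $h(\bar x)$ be the least $z$ such that $(\bar x+\bar s,z)\in Y$ for some $\bar s\in\{0,\dots,m-1\}^{r-1}$. This is a partial function in $\mathcal S$. With $\ell(\bar x)=-\sum_{i<r}a_ix_i/a_r$, the difference $h-\ell$ takes finitely many values. Fix quantifier-free definitions of $Y'$ (with modulus $m$) and of the level sets of $h-\ell$. Let $p$ be a common modulus divisible by $a_r$, and put
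$$\alpha=-pa_1/a_r,\qquad\beta=-pa_2/a_r.$$
These are nonzero integers.

The set $Y'$ contains a linear set, with base $b$ say, whose periods span $\mathbb Q^{r-1}$. Choose a positive integer combination $e$ of the periods at which no coordinate vanishes, nor any nonzero linear form from the inequalities of our definitions. For small $\delta>0$ and large integers $t$, each of these inequalities has constant truth value on the box of radius $2\delta t$ around $te$. That box contains $b+te\in Y'$, so all its points congruent to $b+te$ modulo $m$ lie in $Y'$.

Consequently, on the box $Q_t$ of radius $\delta t$ around $te$, the function $h$ is total and $h-\ell$ depends only on $\bar x$ modulo $p$.

*Step 2: equal differences at close range.* Write the arguments of $h$ as $(x,\bar w)$ with $\bar w\in\mathbb N^{r-2}$. Call $\bar w$ *good* on a finite interval $I$ if $h(\cdot,\bar w)$ is defined on $I$ and $h(x+p,\bar w)=h(x,\bar w)+\alpha$ whenever $x,x+p\in I$.

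Let $A'(x,x',u,u')$ say that there are an interval $I$ and tuples $\bar w,\bar w'$ good on $I$ such that, for $0\le i<p$, the numbers $x+i,x'+i,u+i,u'+i$ lie in $I$ and
$$h(x+i,\bar w)=h(x'+i,\bar w'),\qquad h(u+i,\bar w)=h(u'+i,\bar w').$$
Then $A'\in\mathcal S$. We claim that $A'\subseteq E$. Extend $h(\cdot,\bar w)$ and $h(\cdot,\bar w')$ from $I$ to functions $H,H'$ on $\mathbb Z$ that change by $\alpha$ under a shift by $p$. The displayed equations then hold for all integers $i$. Thus
$$H'(s+x'-x)=H(s)=H'(s+u'-u)\quad\text{for all }s\in\mathbb Z.$$
Since $\alpha\ne0$, the function $H'$ is not periodic, and so $x'-x=u'-u$.

Conversely, suppose that $x'-x=u'-u=jp\beta$ for an integer $j$. Let $I$ be the first side of $Q_t$, let $\bar w=t(e_2,\dots,e_{r-1})$, and obtain $\bar w'$ by subtracting $jp\alpha$ from the first entry of $\bar w$. These choices witness $A'$, provided that all points involved lie in $Q_t$. Put
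$$A(x,x',u,u')\iff\bigvee_{0\le i<p|\beta|}A'(x,x'+i,u,u'+i).$$
Then $A\subseteq E$. Taking $t=\lfloor a/e_1\rfloor$ shows that, for some $\varepsilon>0$ and all large $a$, the relation $A$ contains every tuple of $E$ with entries in $[a,(1+\varepsilon)a]$.

*Step 3: equal differences at bounded ratio.* For each integer $C\ge2$ we find $A_C\in\mathcal S$ with $A_C\subseteq E$ that contains every tuple of $E$ with entries in an interval $[a,Ca]$, $a\in\mathbb N$.

Let $A_C(x,x',u,u')$ say that there is an array $(z_{ij})_{0\le i,j\le q}$ with $z_{00}=x$, $z_{0q}=x'$, $z_{q0}=u$, $z_{qq}=u'$, and with $A(z_{ij},z_{i,j+1},z_{i+1,j},z_{i+1,j+1})$ for all $i,j<q$. Summation shows that $A_C\subseteq E$. Given a tuple of $E$ in $[a,Ca]$, take
$$z_{ij}=x+\lfloor j(x'-x)/q\rfloor+\lfloor i(u-x)/q\rfloor.$$
These numbers lie in $[a,Ca]$. If $q\ge4C/\varepsilon$ and $a$ is large, adjacent entries differ by at most $\varepsilon a/2$, so the array is a witness. We add the finitely many tuples belonging to small $a$ to $A_C$.

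*Step 4: doubling.* Let $f(a)$ be the supremum of those $b$ for which
$$\forall x,z\ \big(a\le x\le z\le b\to\exists y\ A_2(a,y,x,z)\big).$$
Then $f(a)\ge2a$. If some $f(a)$ is infinite, then $A_2(a,a+x,a+y,a+z)$ defines $x+y=z$, so $\mathcal S=\mathcal P$ and we are done.

Otherwise $F(x)=\max_{a\le x}f(a)$ is a nondecreasing function in $\mathcal S$. Being Presburger, it satisfies $F(x+d)=F(x)+d'$ for large $x$, where $d\ge1$ and $d'\ge2d$. For large $x$, the quantity
$$x+\sum_{0\le i<d}\big(F(x+i)-(x+i)\big)$$
therefore equals $kx+c$, where $k=1+d'-d\ge2$ and $c$ is a constant. It can be computed by $d$ applications of a suitable $A_C$. Hence $x\mapsto kx$ lies in $\mathcal S$. So does doubling, because $2x$ is the second term of the $k$-term arithmetic progression from $x$ to $kx$, which $A_k$ describes.

Now $A_{2K}(x,2x,y,z)$ defines $x+y=z$ for pairs with $x\le Ky$ and $y\le Kx$. By iteration we obtain multiplication by every positive integer constant, and hence $\mathcal T$ and $\oplus$. To obtain (1), move the negative terms to the other side. Apart from the constant, both sides are then sums of terms with bounded ratios. □

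The relation $\oplus$ is itself flat with direction $x+y-z=0$. So Proposition 7 applies to $\mathcal B$.

**Proposition 8.** *The only fragments containing $\mathcal B$ are $\mathcal B$ and $\mathcal P$.*

*Proof.* Let $\mathcal B\subseteq\mathcal S\ne\mathcal P$. By Lemma 5 it suffices to cover each partial function $X\in\mathcal S$ by finitely many partial functions in $\mathcal B$. We use induction on $\dim X$. By Lemma 4 we may assume that $X$ is flat, with direction $L$ and modulus $m$. Let $\sum_{l\in J}a_lx_l$ be a circuit of $X$. It takes finitely many values on $X$.

Suppose that for some $K$ all points of $X[L,K]$ satisfy $x_i\le Kx_j$ for all $i,j\in J$. Then finitely many relations of the form (1) cover $X[L,K]$, and each of them determines the last coordinate. The rest of $X$ has smaller dimension, and we are done.

Otherwise there are distinct $i,j\in J$ such that, for every $K$, some point of $X[L,K]$ has $x_i>Kx_j$. We derive a contradiction by defining addition.

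Choose $M$ such that the values of the circuit on $X$ are distinct modulo $M$. Consider pairs $x,x'\in X$ that are congruent modulo $M$ and agree on $J\setminus\{i,j\}$. They satisfy $a_i(x'_i-x_i)+a_j(x'_j-x_j)=0$. Let $E'$ consist of the corresponding tuples
$$(|a_j|x_j,\ |a_j|x'_j,\ |a_i|x_i,\ |a_i|x'_i),$$
with the last two entries exchanged if $a_ia_j>0$. Then $E'\in\mathcal S$ and $E'\subseteq E$.

The projection of $L$ to $J$ is the kernel of the circuit. So there is $v\in L$, with integer entries divisible by $mM$, that vanishes on $J\setminus\{i,j\}$ and has $v_j>0$. Given $s\ge1$, take $K$ large and $x\in X[L,K]$ with $x_i>Kx_j$. Both $x+sv$ and $x-sv$ lie in $X$, and the latter gives $x_j\ge sv_j$. The pair $x,x+sv$ thus yields a tuple $(u,u',U,U')\in E'$ with
$$s\le u'-u\le u,\qquad U\ge(K/|a_j|-1)u\ge su.\tag{2}$$

Let $g(u,U)$ be the largest $U'$ such that $(u,u',U,U')\in E'$ for some $u'\le2u$. This is a partial function in $\mathcal S$. Any fixed inequality in $u,U$ has constant truth value on the region $u\ge C$, $U\ge Cu$ once $C$ is large. So for suitable $C$ and $p$, on each residue class modulo $p$ of this region, $g$ is affine or undefined.

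One class contains points $(u,U)$ from (2) for arbitrarily large $s$. At these points $s\le g(u,U)-U\le u$ and $U\ge su$. On that class we must therefore have
$$g(u,U)=U+\lambda u+\nu\qquad\text{with }\lambda>0.$$

Now let $x,y$ be numbers with $x\ge C'$ and $y\ge C'x$, for a large constant $C'$. Take the least $u\ge x/\lambda$ and the least $U\ge y$ with the residues of this class. These are functions in $\mathcal T$. The difference $x+y-g(u,U)$ depends only on the residues of $x$ and $y$ modulo a fixed number, so $\mathcal S$ defines $x+y$ for these pairs. For all other pairs with $x\le y$, either $x$ or $y/x$ is bounded, and $\mathcal B$ defines the sum. Hence $\mathcal S=\mathcal P$, a contradiction. □

## 6. Lower bounds

Let $\Gamma$ be a finite set of Presburger relations over $\mathbb N$, and let $\mathcal S$ be the least fragment containing it. We use a standard device (see [7]): the $2^i$-fold composition $R_i$ of a definable binary relation has a definition of size polynomial in $i$, since $R_{i+1}(x,y)$ is equivalent to
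$$\exists z\,\forall u,v\ \Big(\big((u,v)=(x,z)\vee(u,v)=(z,y)\big)\to R_i(u,v)\Big).\tag{3}$$

**Proposition 9.** *If $\mathcal S$ contains a nondecreasing total function $f(x)=\rho x+O(1)$ with $\rho>1$, then the theory of $(\mathbb N;<,\Gamma)$ is AEXP(poly)-hard.*

*Proof.* Fix $\rho'\in(1,\rho)$ and an integer $d\ge1$ such that $f(x')-f(x)\ge\rho'(x'-x)$ whenever $x'-x\ge d$. Some iterate $g$ of $f$ then satisfies $g(x+d)-g(x)\ge2d^2$ for all $x$. So the set
$$V=\{x:g(x+1)-g(x)\ge2d\}$$
meets every interval of $d$ consecutive natural numbers.

Let $\pi(z)$ be the least $x$ with $g(x+1)>z$. Let $Z$ be the set of those $z$ for which some $z'\in V$ has $z'<z$ and $\pi(z')=\pi(z)$. For $x\in V$, the fibre $\pi^{-1}(x)$ contains $[g(x),g(x+1))$, and hence at least two elements of $V$. The first lies outside $Z$ and the second inside. By repeatedly choosing preimages we see that every finite bit string occurs as the sequence of truth values of
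$$z\in Z,\quad\pi(z)\in Z,\quad\pi^2(z)\in Z,\quad\dots$$
for some $z$.

Truth of propositional formulas with quantifiers over Boolean variables and Boolean functions is AEXP(poly)-complete [12]. We may assume that all arguments of functions are variables. Let a number $z$ represent the $n$-ary function whose value at $(b_0,\dots,b_{n-1})$ is the truth value of $\pi^t(z)\in Z$, where $t=\sum_i b_i2^i$. Boolean variables are the case $n=0$. Every number represents a function, and every function is represented. By (3), function application has a definition of polynomial size. Replacing all quantifiers by quantifiers over numbers gives the reduction. □

**Proposition 10.** *If $\oplus\in\mathcal S$, then Presburger arithmetic reduces to the theory of $(\mathbb N;<,\Gamma)$. There is a constant $c$, depending only on $\Gamma$, such that for each fixed $k$ the Presburger $\Sigma_k$-sentences reduce to the $\Sigma_{k+c}$-sentences of this theory.*

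*Proof.* Take a prenex Presburger sentence over $\mathbb N$. With auxiliary variables in the innermost block, we may assume that all atoms have the form $x+y=z$, $x\le y$, or $x=1$. Let $N$ be its size and $n_1,\dots,n_k$ its block sizes.

We first bound the witnesses by eliminating blocks from the inside. Suppose that the inequalities of a quantifier-free formula, including nonnegativity constraints, have coefficients bounded by $H\ge N+2$. Right-hand sides and moduli may be arbitrary. By Lemma 1 and Cramer's rule, a witness for a block of $n$ variables can be chosen among finitely many expressions $(M\bar x+\bar r)/q$ with integer data. Here $q$ and the entries of $M$ are bounded by $(nH)^n\le H^{2n}$.

Substituting these expressions eliminates the block and gives coefficients bounded by $(n+1)H^{2n+1}\le H^{4n}$. The witness has norm at most $H^{4n}\|\bar x\|$ plus a constant. Universal blocks are handled by negation. Put
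$$W=(N+2)^{4^kn_1\cdots n_k}.$$
Then in every block, a witness or counterexample can be chosen with norm at most $W\|\bar x\|+c_0$ if it exists. The constant $c_0$ depends on the sentence, and we need no bound on it.

Compute a power of two $w=O(\log W)$ with $2^w\ge2W$. For all $b_0\ge c_0$, the sentence keeps its truth value when block $i$ is restricted to $[0,b_i]$, where $b_i=2^wb_{i-1}$.

Given $a$, represent $x\in[0,a]$ by $x^*=a+x$. Then $x+y=z$ becomes $x^*\oplus y^*=a\oplus z^*$, and the other atoms need only the order. Our output says:

> For all sufficiently large $a$, the restricted sentence holds for the largest $b_0$ such that $b_0,\dots,b_k$ lie in $[0,a]$.

This $b_0$ tends to infinity with $a$, so the output is equivalent to the input.

Multiplication by $2^w$ is a chain of $w$ doublings. In general $w=2^{O(N)}$, and (3) keeps the size polynomial. For fixed $k$, the number $w$ is polynomial in $N$, and we write the chain with existential quantifiers. The construction, including substitution of the fixed definition of $\oplus$, then adds a number of blocks that depends only on $\Gamma$. □

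## 7. Classifying the fragments

The three results described in the introduction now follow.

**Theorem 11.** *For each fixed $k\ge1$, truth of 2-variable $\Sigma_k$-sentences over $\mathbb Z$ is $\Sigma_k^{\rm P}$-complete. Truth of arbitrary 2-variable sentences is AEXP(poly)-complete. Both lower bounds already hold for 2-variable equations and 1-variable inequalities.*

*Proof.* Put the sentence in prenex form, with block sizes $n_1,\dots,n_k$. Let $D_k$ be twice the product of the absolute values of its nonzero numbers, and let $D_{i-1}=D_i^{10n_i}$. Negation does not change the atoms. So by Proposition 2, the part of the sentence following block $i$ is equivalent to a $D_i$-bounded formula, and block $i$ can be restricted to tuples of norm at most $D_0^i$.

The resulting values have $O(k\,10^kn_1\cdots n_kN)$ bits. This is $O(N^{k+1})$ for fixed $k$, and $2^{O(N)}$ in general. An alternating machine guesses the values block by block and evaluates the original quantifier-free part.

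For $\Sigma_k^{\rm P}$-hardness, replace each variable of a quantified Boolean formula [19] by an atom $x\le0$. For AEXP(poly)-hardness, use the reduction in Proposition 9 with $\pi(z)=\lfloor z/2\rfloor$ and with $Z$ the set of odd numbers. It needs only the atoms $x=y$, $x=2y$, $x=2y+1$, and $x\ge0$. □

**Theorem 12.** *We have $\mathcal T\subsetneq\mathcal B\subsetneq\mathcal P$, and every fragment other than $\mathcal B$ and $\mathcal P$ is contained in $\mathcal T$. The map $G\mapsto\mathcal T_G$ is a bijection from the subgroups of $\mathbb Q_{>0}$ to the fragments that lie in $\mathcal T$ and contain all congruences.*

*Proof.* If a form with at least three variables occurs in a fragment, then it is $\mathcal B$ or $\mathcal P$ by Propositions 7 and 8. Otherwise it lies in $\mathcal T$ by Proposition 6. Proposition 7 and Corollary 3 give $\mathcal T\subsetneq\mathcal B$. The map $G\mapsto\mathcal T_G$ is therefore surjective by Proposition 6. It is injective because, by Corollary 3, $\mathcal T_G$ contains $x\mapsto\lfloor\rho x\rfloor$ exactly when $\rho\in G$.

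It remains to show that $\mathcal B\ne\mathcal P$. The lexicographically ordered group $\mathbb Q\times\mathbb Q\times\mathbb Z$ satisfies Presburger's axioms, so its nonnegative part is elementarily equivalent to $(\mathbb N;+,<)$. On this part, map $(0,b,c)$ to $(0,2b,c)$ and fix all other elements. This bijection preserves the order. In a triple of $\oplus$, the first coordinates are all zero or all nonzero, so the bijection and its inverse preserve $\oplus$. But it does not preserve $(1,0,0)+(0,1,0)=(1,1,0)$. Hence addition is not definable from $<$ and $\oplus$. □

**Theorem 13.** *Let $\Gamma$ be a finite set of Presburger relations over $\mathbb N$. The first-order theory of $(\mathbb N;<,\Gamma)$ is*

1. *PSPACE-complete if $\Gamma\subseteq\mathcal T_1$,*
2. *AEXP(poly)-complete if $\Gamma\subseteq\mathcal T$ and $\Gamma\not\subseteq\mathcal T_1$, and*
3. *polynomial-time equivalent to Presburger arithmetic if $\Gamma\not\subseteq\mathcal T$.*

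*In the first two cases its $\Sigma_k$-sentences are $\Sigma_k^{\rm P}$-complete for every $k\ge1$. In the third case there is a constant $c$, depending on $\Gamma$, such that its $\Sigma_{k+c}$-sentences are $\Sigma_k^{\rm EXP}$-hard for every $k\ge1$. The case can be computed from formulas defining $\Gamma$.*

*Proof.* Let $\mathcal S$ be the least fragment containing $\Gamma$.

In case 1, the relations of $\Gamma$ are definable from the order and the residue classes modulo some $m$. Representing a number by its quotient and remainder interprets the structure in $(\mathbb N;<)$, whose theory is in PSPACE [7]. Replacing each Boolean variable by an atom $x<x'$ in two fresh variables gives PSPACE-hardness. The same replacement gives $\Sigma_k^{\rm P}$-hardness of the $\Sigma_k$-sentences for every $\Gamma$ [19].

Whenever $\Gamma\subseteq\mathcal T$, we can substitute quantifier-free 2-variable definitions and apply the upper bounds of Theorem 11. In case 2, no form with three or more variables occurs in $\mathcal S$, since $\oplus\notin\mathcal T$. The group in Proposition 6 is nontrivial, so Proposition 9 gives hardness.

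In case 3, Theorem 12 gives $\oplus\in\mathcal S$. The lower bounds follow from Proposition 10 and the $\Sigma_k^{\rm EXP}$-hardness of Presburger $\Sigma_{k+1}$-sentences [10]. The converse reduction substitutes the definitions of $\Gamma$.

Finally, Presburger arithmetic is decidable, so we can enumerate and check candidate definitions. Exactly one of $\Gamma\subseteq\mathcal T$ and $\oplus\in\mathcal S$ holds, and either is confirmed by such a search. Likewise, either $\Gamma\subseteq\mathcal T_1$, or $\mathcal S$ contains a total function $f$ with $|f(x)-\rho x|\le C$ for some rational $\rho>1$ and integer $C$. Corollary 3 excludes that both hold, and again either is confirmed by a search. □
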